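# Bit Rate versus Directed Information in the Stabilization of Nearly Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimum directed information is the exact rate needed to keep the average quadratic cost of a nonlinear plant bounded. We add a compactly supported nonlinearity to a controllable linear plant with nondegenerate Gaussian noise, no eigenvalue on the unit circle, and $d\ge1$ unstable modes. If the nonlinearity is small, the minimum expected rate of prefix-free codes is exactly that of the linear plant. So is the minimum directed information when $d\ge3$. When $d\le2$, the minimum directed information is lowered by every Lipschitz nonlinearity that fails to preserve unstable volume. For a $C^1$ nonlinearity of amplitude $\varepsilon\downarrow0$ that changes this volume to first order, the two thresholds differ by $\Theta(\varepsilon^4)$ if $d=1$ and by $\exp(-\Theta(\varepsilon^{-2}))$ if $d=2$. As a consequence, the minimum stabilizing rate is not additive over independent plants.

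## I. Introduction

An unstable plant can be stabilized through a digital link only if the link is fast enough. For a linear plant with state matrix $A$, the data-rate theorem [2], [3] puts the threshold at
$$\Lambda=\sum_{i:\,|\lambda_i(A)|>1}\ln|\lambda_i(A)|.$$
With Gaussian noise, the least directed information compatible with bounded quadratic cost has the same value [4, Cor. 1]. Quantization causes no loss here, because an encoder that may incur a large cost can send long messages at long intervals.

For general nonlinear plants, Atay, Chandrasekaran, and Kostina [1] defined a directed-information threshold $F_{\rm stab}$. They proved that the operational threshold exceeds it by at most a logarithmic term, and noted that this term is unnecessary for linear Gaussian plants. Is it ever necessary? In particular, is $F_{\rm stab}$ the true threshold for plants that are almost linear?

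We show that the answer depends on the number of unstable modes. A weak localized nonlinearity never changes the operational threshold. With one or two unstable modes, it typically lowers $F_{\rm stab}$.

### A. Information measures

We write $X_{[n]}=(X_1,\dots,X_n)$ and measure information in nats. Entropy is denoted by $H$, differential entropy by $h$, and the Euclidean norm by $|\cdot|$. The directed information [5] is
$$I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).$$
The Fisher information and the total variation of a density $p$ are
$$J(p)=\int\frac{|\nabla p|^2}{p},\qquad T(p)=\int\|\nabla p\|_*,$$
where the norm $\|\cdot\|_*$ will be specified when needed. We write $T(Y\mid\mathcal G)$ for the expectation of $T$ evaluated at the conditional density of $Y$ given $\mathcal G$.

### B. System model and problem formulation

The plant is
$$X_{t+1}=AX_t+g(X_t)+BU_t+W_t,\qquad X_t\in\mathbb R^k. \tag{1}$$
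The following assumptions hold throughout.

- The pair $(A,B)$ is controllable. The matrix $A$ has $d\ge1$ eigenvalues outside the unit circle, counted with multiplicity, and none on it.
- The initial state $X_1$ and the i.i.d. noises $W_t$ are independent, centered, nondegenerate Gaussian vectors.
- The function $g$ is Borel and bounded.

At stage $t$, the encoder sees $(X_{[t]},M_{[t-1]})$ and sends a binary word $M_t$ of length $\ell(M_t)$. The word belongs to a prefix-free codebook determined by $M_{[t-1]}$, which may consist of the empty word alone. The controller chooses $U_t$ from $(M_{[t]},U_{[t-1]})$. Both may randomize.

Following [1], let $R_n(D)$ be the infimum of $\frac{\ln2}{n}\sum_t\mathbb E\,\ell(M_t)$ subject to
$$\frac1n\sum_{t=1}^n\mathbb E\big[|X_t|^2+|U_t|^2\big]\le D. \tag{2}$$
Let $F_n(D)$ be the infimum of $\frac1nI(X_{[n]}\to U_{[n]})$ over all causal kernels $P_{U_t|X_{[t]},U_{[t-1]}}$ satisfying (2). The two thresholds are
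$$R_{\rm stab}=\inf_{D<\infty}\limsup_{n\to\infty}R_n(D),\qquad F_{\rm stab}=\inf_{D<\infty}\limsup_{n\to\infty}F_n(D).$$
For every plant, [1, Prop. 2] gives, after conversion to nats and rounding up,
$$F_{\rm stab}\le R_{\rm stab}\le F_{\rm stab}+\ln(1+F_{\rm stab})+3. \tag{3}$$

Neither threshold changes under a linear change of coordinates or under other positive definite weights in (2). We therefore write
$$X_t=(Y_t,S_t)\in\mathbb R^d\times\mathbb R^{k-d},\qquad A=\operatorname{diag}(A_u,A_s),\qquad g=(g_u,g_s),\qquad W_t=(N_t,W^s_t).$$
Here $A_u$ is the unstable block, so $\Lambda=\ln|\det A_u|$. We choose the coordinates so that $N_t$ is standard Gaussian.

### C. Contributions

Let $g=\varepsilon g_0$, where $g_0$ is $C^1$, has compact support, and satisfies $\operatorname{div}_y(A_u^{-1}g_{0,u})\not\equiv0$. We prove that, for all small $\varepsilon>0$,
$$R_{\rm stab}=\Lambda,\qquad R_{\rm stab}-F_{\rm stab}=\begin{cases}\Theta(\varepsilon^4),&d=1,\\ \exp(-\Theta(\varepsilon^{-2})),&d=2,\\ 0,&d\ge3.\end{cases} \tag{4}$$
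The first equality needs no smoothness: it is an exact data-rate theorem for a whole ball of measurable nonlinearities. For scalar plants with $g_0\in C^2$, we also determine, up to a logarithmic factor, how many independent copies must share an encoder before joint coding saves rate.

The intuition for (4) is as follows. Suppose the controller knows $Y_t$ to within a distance $L\gg1$. The state can then meet the nonlinearity with probability about $L^{-d}$, and each encounter can save about $\varepsilon^2$ nats. Maintaining this accuracy against the noise costs about $L^{-2}$ in directed information. A code pays about $L^{-1}$, because its cells have boundaries. The saving never covers the second price, but it covers the first when $d=1$. The case $d=2$ is critical.

### D. Related work

*Rate-limited control.* Directed-information bounds for linear plants are developed in [4], [6]. The general bound (3) is from [1], and [7] gives a single-letter formula for the informational problem in static systems. We are not aware of an earlier separation of $R_{\rm stab}$ from $F_{\rm stab}$ for nearly linear plants.

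*Nonlinear data-rate theorems.* For deterministic plants, minimum rates are described by topological feedback entropy [8], and their robustness is studied in [9]. For stochastic plants $X_{t+1}=f(X_t)+U_t+W_t$, the papers [10], [11] bound the capacity needed for ergodicity from below by the closed-loop average of $\ln|\det Df|$. That average depends on the policy. For (1) with $d=k$ and $B=I$, its pointwise estimate gives only $\Lambda-O(\varepsilon)$.

*Entropy balance and bound states.* Our converses start from the familiar balance between information received and entropy produced, as in [3], [10], [12]. Leighton et al. [13] use this balance to bound information rates in continuous time, and relate the optimization of their bound to a Schrödinger ground state. The dependence on $d$ in (4) parallels the binding of weak potentials in one and two dimensions [14], and our logarithmic profile for $d=2$ is adapted from the standard trial function for that problem. A bound that also holds for directed information cannot prove the first equality in (4) when $d\le2$. Lemma 1 supplies the additional step.

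## II. Stabilization Thresholds

### A. The operational threshold

Define $\|g\|=\sup_x(1+|x|)^2|g(x)|$.

**Theorem 1 (Exact data rate).** *There is $\varepsilon_0>0$, depending only on $A_u$, such that $R_{\rm stab}=\Lambda$ whenever $\|g\|\le\varepsilon_0$.*

The proof is in Section IV-C. Its converse allows shared randomness and bounds the conditional entropy of the messages. Thus the gap in (4) is not caused by integer codeword lengths.

The main tool is the following lemma. It says that a discrete message can sharpen a posterior density only at a proportional cost.

**Lemma 1 (Cost of a discrete message).** *Let $N$ be a standard Gaussian vector independent of $(V,M,\mathcal G)$, where $M$ is discrete. Suppose $\|v\|_*\le\kappa|v|$ for all $v$, and put*
$$\Gamma=I(N;V+N\mid\mathcal G,M)+H(M\mid V,\mathcal G).$$
*Then*
$$T(V+N\mid\mathcal G,M)\le T(V+N\mid\mathcal G)+3\kappa\Gamma .$$

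The proof is in Section IV-B.

### B. The directed-information threshold

Put $\gamma=A_u^{-1}g_u$. We say that $g$ *preserves unstable volume* if, for every $s$, the map $y\mapsto y+\gamma(y,s)$ preserves Lebesgue measure on $\mathbb R^d$.

**Theorem 2 (Dependence on the number of unstable modes).**

*(a) If $d\ge3$, there is $\varepsilon_1>0$, depending only on $A_u$, such that $F_{\rm stab}=\Lambda$ whenever $\|g\|\le\varepsilon_1$.*

*(b) If $d\le2$ and $g$ is Lipschitz, has compact support, and does not preserve unstable volume, then $F_{\rm stab}<\Lambda$.*

*(c) If $d=k$ and $g$ preserves unstable volume, then $F_{\rm stab}=\Lambda$.*

Parts (b) and (c) need no smallness assumption. For $d=k\le2$, they identify exactly which compactly supported Lipschitz nonlinearities lower $F_{\rm stab}$.

**Theorem 3 (Size of the gap).** *Let $g=\varepsilon g_0$, where $g_0$ is a fixed compactly supported $C^1$ function with $\operatorname{div}_y(A_u^{-1}g_{0,u})\not\equiv0$. Then (4) holds as $\varepsilon\downarrow0$.*

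Both theorems are proved in Section IV-E.

## III. Special Cases and Examples

### A. Scalar plants

When $d=1$, the divergence condition reduces to $g_{0,u}\not\equiv0$. Consider, for example,
$$X_{t+1}=aX_t+\varepsilon g_0(X_t)+U_t+W_t,\qquad |a|>1,\quad W_t\sim\mathcal N(0,1), \tag{5}$$
with any nonzero $g_0\in C_c^1(\mathbb R)$. For $a=2$ and small $\varepsilon>0$, the operational threshold is exactly one bit per stage. The directed-information threshold is $1-\Theta(\varepsilon^4)$ bits.

### B. Parallel plants

Let one encoder and one controller serve $K$ independent copies of (5), with the costs added. Denote the operational threshold by $R^{(K)}_{\rm stab}$. For linear plants it equals $K\ln|a|$ for every $K$.

**Theorem 4 (Failure of additivity).** *Fix $|a|>1$ and a nonzero $g_0\in C_c^2(\mathbb R)$. There are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$R^{(K)}_{\rm stab}=K\ln|a|\quad\text{if }K\le c\,\varepsilon^{-4},\qquad R^{(K)}_{\rm stab}<K\ln|a|\quad\text{if }K\ge C\varepsilon^{-4}\ln(1/\varepsilon).$$

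The proof is in Section IV-F.

## IV. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the policy, $n$, $D$, or $\varepsilon$. Terms $O(1)$ and $O(\ln n)$ refer to $n\to\infty$ with the plant and $D$ fixed.

### A. Preliminaries

By controllability, there are matrices $\Phi_0,\dots,\Phi_{k-1}$ with
$$\sum_{i=0}^{k-1}A^{k-1-i}B\Phi_iv=(-v,0)\qquad\text{for all }v\in\mathbb R^d.$$
We say that the controller *subtracts $v$* when it adds $\Phi_0v,\dots,\Phi_{k-1}v$ to $k$ consecutive inputs. These terms determine $v$.

**Lemma 2.** *For every bounded $g$, we have $F_{\rm stab}\le R_{\rm stab}\le\Lambda$.*

*Proof.* Write $G_t=g_u(X_t)$. Fix $m\ge k$ and let $\tau_j=1+jm$. At time $\tau_j$, the encoder sends the coordinatewise integer part $\lfloor Y_{\tau_j}\rfloor$ with a Shannon code, and the controller starts subtracting $A_u^k\lfloor Y_{\tau_j}\rfloor$. All other words are empty. Then
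$$A_u^{-m}Y_{\tau_{j+1}}=Y_{\tau_j}-\lfloor Y_{\tau_j}\rfloor+\sum_{i=0}^{m-1}A_u^{-1-i}(N_{\tau_j+i}+G_{\tau_j+i}).$$
The second moment of the right side is bounded uniformly in $j$ and $m$. Since $A_s$ is stable, the cost is bounded for each $m$. With $Q$ independent and uniform on $[0,1)^d$, we have, for $j\ge1$,
$$H(\lfloor Y_{\tau_j}\rfloor)=h(\lfloor Y_{\tau_j}\rfloor+Q)=m\Lambda+h\big(A_u^{-m}(\lfloor Y_{\tau_j}\rfloor+Q)\big)\le m\Lambda+C.$$
The long-run rate is at most $\Lambda+C/m$. Let $m\to\infty$ and use (3). ∎

**Lemma 3.** *Let $N$ be standard Gaussian and independent of $(V,G)$, with $\mathbb E|V|^2<\infty$ and $|G|\le1$. Let $p$ be the density of $V+N$. Then*
$$\nabla\ln p(y)=-\mathbb E[N\mid V+N=y],\qquad J(p)\le2I(N;V+N), \tag{6}$$
$$h(V+G+N)\ge h(V+N)-\tfrac14J(p)-4\,\mathbb E|G|^2. \tag{7}$$
*The moment assumption is not needed for (6).*

*Proof.* The identity follows by differentiating the convolution. A law with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian. Applying this to the law of $N$ given $V+N$ proves the inequality in (6).

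Let $p_1$ be the density of $V+G+N$. Convexity of relative entropy gives $D_{\rm KL}(p_1\|p)\le\frac12\mathbb E|G|^2$. Hence
$$h(V+N)-h(V+G+N)\le\tfrac12\mathbb E|G|^2+\int_0^1\mathbb E\big[G\cdot\nabla\ln p(V+N+vG)\big]\,dv.$$
Shifting the Gaussian and applying Cauchy–Schwarz bounds the integrand:
$$\mathbb E\big[G\cdot\nabla\ln p(V+N)\,e^{vG\cdot N-v^2|G|^2/2}\big]\le\sqrt{e\,J(p)\,\mathbb E|G|^2}\le\tfrac14J(p)+e\,\mathbb E|G|^2.$$
Since $e+\frac12<4$, this proves (7). ∎

We treat codes and causal kernels together. For a code, let $\mathcal G_0$ be the controller's random seed, which the encoder may also know. For a causal kernel, let $\mathcal G_0$ be trivial and put $M_t=U_t$. In both cases $\mathcal G_t=(\mathcal G_0,M_{[t]})$ determines $U_t$, and $N_t$ is independent of $(X_t,\mathcal G_t)$. Define
$$G_t=g_u(X_t),\qquad \widetilde Y_t=A_uY_t+N_t,\qquad \Delta_t=I(N_t;\widetilde Y_t\mid\mathcal G_t).$$
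Let $J_t$ be the expected Fisher information of the conditional density of $\widetilde Y_t$ given $\mathcal G_t$. By (6), $J_t\le2\Delta_t$.

**Lemma 4.** *Suppose $|g|\le1$. Every policy that satisfies (2) and has finite rate, or finite directed information, obeys*
$$\sum_{t=1}^nI(Y_t;M_t\mid\mathcal G_{t-1})\ge n\Lambda+\sum_{t=1}^n\big(\tfrac12\Delta_t-4\,\mathbb E|G_t|^2\big)-O(\ln n). \tag{8}$$

*Proof.* The entropy $h(Y_t\mid\mathcal G_{t-1})$ is finite because of the Gaussian noise and (2). So is $h(Y_t\mid\mathcal G_t)$, since their difference is the $t$th term on the left of (8). We have
$$h(\widetilde Y_t\mid\mathcal G_t)=h(Y_t\mid\mathcal G_t)+\Lambda+\Delta_t.$$
Given $\mathcal G_t$, the vector $Y_{t+1}$ is a translate of $\widetilde Y_t+G_t$. Lemma 3 therefore gives
$$h(Y_{t+1}\mid\mathcal G_t)\ge h(Y_t\mid\mathcal G_t)+\Lambda+\tfrac12\Delta_t-4\,\mathbb E|G_t|^2.$$
Sum over $t$. Since $\mathbb E|Y_n|^2\le nD$, the final entropy satisfies $h(Y_{n+1}\mid\mathcal G_n)\le h(\widetilde Y_n+G_n)\le O(\ln n)$. ∎

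For a causal kernel, the left side of (8) is at most $I(X_{[n]}\to U_{[n]})$.

Finally, put $w(y)=(1+|y|)^{-2}$, so that $|G_t|\le\|g\|\,w(Y_t)$. Restricting to the event $|N_t|\le1$, which is independent of $Y_t$, gives
$$\mathbb Ew(Y_t)\le C\,\mathbb Ew(\widetilde Y_t),\qquad \mathbb P(|Y_t|\le r)\le C\,\mathbb P(|\widetilde Y_t|\le r'), \tag{9}$$
where $r'=\|A_u\|r+1$.

### B. Proof of Lemma 1

Let $\mathcal H=(V+N,\mathcal G)$ and $\nu=\mathbb E[N\mid\mathcal H,M]$. By (6),
$$T(V+N\mid\mathcal G,M)=\mathbb E\|\nu\|_*,\qquad T(V+N\mid\mathcal G)=\mathbb E\big\|\mathbb E[\nu\mid\mathcal H]\big\|_*,\qquad \mathbb E|\nu|^2\le2\Gamma.$$
Since $N$ is independent of $(V,M,\mathcal G)$,
$$H(M\mid\mathcal H)=H(M\mid\mathcal H,N)+I(M;N\mid\mathcal H)\le H(M\mid V,\mathcal G)+I(N;\mathcal H,M)=\Gamma.$$
Let $E$ be the event that $M$ differs from its most likely value given $\mathcal H$, with ties broken by a fixed rule. A discrete law with largest mass $q$ has entropy at least $-\ln q\ge1-q$. Hence $\mathbb P(E)\le\Gamma$.

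On $E^c$, the vector $\nu$ agrees with a function of $\mathcal H$. Therefore
$$\mathbb E\big[\|\nu\|_*1_{E^c}\mid\mathcal H\big]=\big\|\mathbb E[\nu1_{E^c}\mid\mathcal H]\big\|_*\le\big\|\mathbb E[\nu\mid\mathcal H]\big\|_*+\mathbb E\big[\|\nu\|_*1_E\mid\mathcal H\big].$$
Adding the contribution of $E$ and averaging, we obtain
$$T(V+N\mid\mathcal G,M)-T(V+N\mid\mathcal G)\le2\,\mathbb E\big[\|\nu\|_*1_E\big]\le2\kappa\sqrt{\mathbb E|\nu|^2\,\mathbb P(E)}\le2\sqrt2\,\kappa\Gamma.\qquad∎$$

### C. Proof of Theorem 1

By Lemma 2, only the converse remains. Put $\varepsilon=\|g\|\le1$, and fix a code of finite rate satisfying (2). Let
$$\Gamma_t=\Delta_t+H(M_t\mid Y_t,\mathcal G_{t-1}).$$
Prefix-freeness and (8) give
$$\ln2\sum_t\mathbb E\,\ell(M_t)\ge\sum_tH(M_t\mid\mathcal G_{t-1})\ge n\Lambda+\sum_t\big(\tfrac12\Gamma_t-4\,\mathbb E|G_t|^2\big)-O(\ln n). \tag{10}$$

Use the norm $\|v\|_*=\sum_{i\ge0}|(A_u^{-\top})^iv|$. With $\kappa=\sum_{i\ge0}\|A_u^{-i}\|$ and $\lambda=1-1/\kappa$, it satisfies
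$$|v|\le\|v\|_*\le\kappa|v|,\qquad\|A_u^{-\top}v\|_*\le\lambda\|v\|_*.$$
Set $T_t=T(Y_t\mid\mathcal G_{t-1})$ and $\widetilde T_t=T(\widetilde Y_t\mid\mathcal G_t)$. Applying $A_u$ multiplies $T$ by at most $\lambda$, and convolution does not increase $T$. Lemma 1 with $V=A_uY_t$ thus yields
$$\widetilde T_t\le\lambda T_t+3\kappa\Gamma_t. \tag{11}$$

For a smooth density $p$, the marginal density of the first coordinate is at most $\frac12\int|\partial_1p|$. Since $w(y)\le(1+|y_1|)^{-2}$, it follows that $\int wp\le T(p)$. By (9),
$$\mathbb E|G_t|\le C\varepsilon\widetilde T_t,\qquad\mathbb E|G_t|^2\le C\varepsilon^2\widetilde T_t. \tag{12}$$
The standard Gaussian density $\varphi$ satisfies $\int\|\nabla\varphi(y-v)-\nabla\varphi(y)\|_*\,dy\le C|v|$. Averaging over the conditional law of $(Y_t,G_t)$ gives
$$T_{t+1}\le\widetilde T_t+C\,\mathbb E|G_t|\le(1+C\varepsilon)\widetilde T_t. \tag{13}$$

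Take $\varepsilon$ so small that $\lambda(1+C\varepsilon)\le(1+\lambda)/2$. Summing (11) and using (13) gives $\sum_t\widetilde T_t\le C\sum_t\Gamma_t+O(1)$. By (10) and (12),
$$\sum_tH(M_t\mid\mathcal G_{t-1})\ge n\Lambda+\big(\tfrac12-C\varepsilon^2\big)\sum_t\Gamma_t-O(\ln n).$$
The constants $C$ depend only on $A_u$. For small $\varepsilon$ the middle term is nonnegative, so $R_{\rm stab}\ge\Lambda$. ∎

### D. A policy with directed information below $\Lambda$

In this subsection $d\le2$. For $L\ge2$, put $\delta=1/L$ if $d=1$ and $\delta=1/\ln L$ if $d=2$. The restriction on $d$ enters only through the next lemma.

**Lemma 5.** *There is a density $\rho$ on $\mathbb R^d$ with finite second moment such that, with absolute constants,*
$$\rho_0:=\rho(0)=\max\rho\ge cL^{-d},\qquad\ln\rho\text{ is }C\delta\text{-Lipschitz},\qquad J(\rho)\le C\rho_0\delta.$$

*Proof.* For $d=1$, take $\rho(y)=e^{-|y|/L}/(2L)$.

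For $d=2$, write $v=1+|y|^2$ and $\chi(y)=\ln(1+L^2/v)$. Take $\rho=\chi^3/\int\chi^3$. Its tail is of order $|y|^{-6}$, and
$$\int\chi^3\le\pi L^2\int_0^\infty\ln^3(1+1/v)\,dv\le CL^2.$$
This gives the moment condition and the bound on $\rho_0$. Next,
$$|\nabla\chi|=\frac{2|y|}{v}\cdot\frac{L^2}{L^2+v}\le\frac{2|y|}{v}\min(1,\chi).$$
Thus $|\nabla\ln\chi|$ is at most $1/\ln L$ when $v\le L$, and at most $2/\sqrt L$ otherwise. Finally,
$$\int|\nabla\chi|^2\le4\pi\int_1^\infty\frac{L^2\,dv}{v(L^2+v)}=4\pi\chi(0).$$
Hence $J(\rho)=9\int\chi|\nabla\chi|^2\big/\int\chi^3\le36\pi\rho_0/\chi(0)$. ∎

Extend the noise sequence to all integer times. Fix $s^*\in\mathbb R^{k-d}$ and $\psi\in C_c^\infty(\mathbb R^d)$ with $|\psi|\le1$. Define
$$N^+=\sum_{i\ge0}A_u^{-1-i}N_i,\qquad S^\circ=s^*+\sum_{i\ge0}A_s^iW^s_{-1-i},\qquad\bar\psi(y)=\mathbb E\psi(y+N^+),$$
$$\beta(g)=\mathbb E\int\big[\bar\psi(y+\gamma(y,S^\circ))-\bar\psi(y)\big]\,dy. \tag{14}$$
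When $d=k$, the stable coordinates are omitted.

**Proposition 1.** *Fix $\psi$, $s^*$, and $b,r,\beta_0>0$. There is $c>0$ with the following property. Let $g$ be $b$-Lipschitz and vanish for $|x|\ge r$. Put $\eta=\sup|g|$, and suppose $\beta(g)\ge\beta_0\eta>0$. Then every $L\ge2$ with $\delta\le c\eta^2$ satisfies*
$$F_{\rm stab}\le\Lambda-c\,\eta^2L^{-d}.$$

*Proof.* We construct a periodic policy, reduce its directed information to one entropy per period, and bound that entropy. Let $m\ge2k$ be the period, to be chosen later. The constants $C$ do not depend on $m$, $L$, or $\eta$; note that $\eta\le br$. Fix $\mu\in(0,1)$ with $\|A_u^{-i}\|+\|A_s^i\|\le C\mu^i$ for all $i\ge0$.

*Step 1: The policy.* For $j\ge0$, put $\tau_j=1+jm$ and $t_j=\tau_j+k$. We call the $t_j$ *visit times*. For any $r_0$, the system $x_{t+1}=Ax_t+Bu_t$ has an $m$-periodic trajectory $(\bar x_t,\bar u_t)$ with $\bar x_{t_j}=(0,s^*)$ and $|\bar x_t|\ge r_0$ at all other times.

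To see this, consider the linear space of $m$-step trajectories from $0$ to $0$. For each $0<i<m$, one of them is nonzero at step $i$:

- If $i\le m-k$, leave the origin at step $i$ and return within $k$ steps.
- Otherwise $i\ge k$. Reach at step $i$ a point $x\ne0$ with $Ax\in\operatorname{range}B$, and return in one step. Such a point exists whether or not $A$ is invertible.

A generic linear combination is nonzero at every intermediate step. Add a large multiple of it to any $m$-periodic trajectory through $(0,s^*)$.

Let $Z_0,Z_1,\dots$ be i.i.d. with density $\rho$, independent of $X_1$ and the noise. The policy applies $\bar u_t$, and in addition, starting at time $\tau_j$, it subtracts
$$V_j=A_u^k(Y_{\tau_j}-\bar y_{\tau_j})-Z_j,$$
where $\bar y_t$ is the unstable part of $\bar x_t$. Solving (1) gives
$$Y_{t_j}=Z_j+\sum_{t=\tau_j}^{t_j-1}A_u^{t_j-1-t}(N_t+G_t), \tag{15}$$
$$V_{j+1}=A_u^m\Big(Z_j+\sum_{t=\tau_j}^{\tau_{j+1}-1}A_u^{t_j-1-t}(N_t+G_t)\Big)-Z_{j+1}. \tag{16}$$
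These formulas and the stability of $A_s$ show that the cost is bounded. They also bound $\limsup_t\mathbb E|X_t-\bar x_t|^2$ independently of the chosen periodic trajectory. By Markov's inequality, we can therefore choose $r_0$, depending on $m$ and $L$, so that
$$\mathbb E|g(X_t)|\le\rho_0\eta\mu^m\qquad\text{for all large }t\text{ other than visit times.} \tag{17}$$
In (15), $Z_j$ is independent of the Gaussian terms, and the remaining terms are bounded by $C$. Hence
$$\mathbb E|g(X_{t_j})|\le C\rho_0\eta. \tag{18}$$

*Step 2: Reduction to one entropy per period.* Take $n=(l+1)m$. For $\tau_j\le t<\tau_{j+1}$, the noises from time $\tau_j$ onward are independent of $(X_{[\tau_j]},U_{[t]})$. Therefore
$$I(X_{[t]};U_t\mid U_{[t-1]})=I(X_{[\tau_j]};U_t\mid U_{[t-1]}).$$
The inputs of period $j$ and the vector $V_j$ determine each other. The chain rule gives
$$I(X_{[n]}\to U_{[n]})=\sum_{j=0}^lI(X_{[\tau_j]};V_j\mid V_0,\dots,V_{j-1})=h(V_0,\dots,V_l)-(l+1)h(\rho).$$
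For $0\le j<l$, put $\zeta_j=\sum_{i=1}^{l-j}A_u^{-mi}V_{j+i}$. By (16), this sum telescopes:
$$\zeta_j=Z_j+\sum_{t=\tau_j}^{\tau_l-1}A_u^{t_j-1-t}(N_t+G_t)-A_u^{-m(l-j)}Z_l. \tag{19}$$
The map $(V_1,\dots,V_l)\mapsto(\zeta_0,\dots,\zeta_{l-1})$ is block triangular, with diagonal blocks $A_u^{-m}$. Subadditivity of entropy now gives
$$I(X_{[n]}\to U_{[n]})\le lm\Lambda+\sum_{j=0}^{l-1}\big(h(\zeta_j)-h(\rho)\big)+O(1). \tag{20}$$

*Step 3: Isolating one visit.* Define
$$N_j^-=\sum_{t=\tau_j}^{t_j-1}A_u^{t_j-1-t}N_t,\qquad N_j^+=\sum_{t\ge t_j}A_u^{t_j-1-t}N_t,\qquad S_j^\circ=s^*+\sum_{t<t_j}A_s^{t_j-1-t}W^s_t,$$
$$\xi_j^0=Z_j+N_j^-+N_j^+,\qquad\xi_j=\xi_j^0+\gamma(Z_j+N_j^-,S_j^\circ).$$
The three objects $Z_j$, $(N_j^-,S_j^\circ)$, and $N_j^+$ are independent. Their laws do not depend on $j$ or $m$, and $N_j^+$ and $S_j^\circ$ have the laws of $N^+$ and $S^\circ$.

Below, $o(1)$ denotes a term that is bounded in $(j,l)$ and vanishes as $\min(j,l-j)\to\infty$. A completed subtraction contributes nothing to the stable coordinates. So, up to $o(1)$ in $L^1$, the difference $X_{t_j}-(Z_j+N_j^-,S_j^\circ)$ equals
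$$\Big(\sum_{t=\tau_j}^{t_j-1}A_u^{t_j-1-t}G_t,\ \ \sum_{t=1}^{t_j-1}A_s^{t_j-1-t}g_s(X_t)\Big).$$
Its expected norm is at most $C\rho_0\eta\mu^m+o(1)$. Indeed, (17) covers the times other than visits, and (18) covers the earlier visits, which are at least $m$ steps away. The same estimate holds for the sum of the terms $G_t$ with $t\ne t_j$ in (19). The term with $t=t_j$ is $\gamma(X_{t_j})$, and $\gamma$ is Lipschitz. Consequently,
$$\mathbb E|\zeta_j-\xi_j|\le C\rho_0\eta\mu^m+o(1),\qquad\mathbb E|\xi_j-\xi_j^0|\le C\rho_0\eta. \tag{21}$$

*Step 4: The entropy deficit.* Let $p_0$ be the density of $\xi_j^0$. It is a Gaussian convolution of $\rho$, so $p_0\le\rho_0$ and $\ln p_0$ is $C\delta$-Lipschitz. De Bruijn's identity and the decrease of Fisher information under convolution [15] give $h(\xi_j^0)\le h(\rho)+CJ(\rho)$.

For $0<\theta\le1$, bound $h(\zeta_j)$ by its cross entropy with the density proportional to $p_0e^{\theta\psi}$:
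$$h(\zeta_j)\le-\mathbb E\ln p_0(\zeta_j)-\theta\,\mathbb E\psi(\zeta_j)+\ln\mathbb Ee^{\theta\psi(\xi_j^0)}. \tag{22}$$
By Lemma 5 and (21), the first term is at most $h(\rho)+C\rho_0\delta+o(1)$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the last term is at most $\theta\,\mathbb E\psi(\xi_j^0)+C\rho_0\theta^2$. For the middle term, independence gives
$$\mathbb E\psi(\xi_j)-\mathbb E\psi(\xi_j^0)=\mathbb E\int\rho(y-N_j^-)\big[\bar\psi(y+\gamma(y,S_j^\circ))-\bar\psi(y)\big]\,dy.$$
The bracket is bounded by $C\eta$ and vanishes for $|y|\ge r$. Also, $0\le\rho_0-\rho(y)\le C\rho_0\delta|y|$. The right side is therefore at least $\rho_0\beta(g)-C\rho_0\delta\eta$. Substituting these estimates and (21) into (22) yields
$$h(\zeta_j)-h(\rho)\le\rho_0\big[C\delta+C\theta^2-\theta\eta(\beta_0-C\mu^m)\big]+o(1).$$

Choose $m$ so that $C\mu^m\le\beta_0/2$. This choice does not depend on $L$ or $\eta$. Let $\theta$ be a sufficiently small constant multiple of $\eta$. If $\delta/\eta^2$ is small enough, the bracket is at most $-c\eta^2$. By (20), the directed-information rate is then at most $\Lambda-c\rho_0\eta^2/m$. Horizons that are not multiples of $m$ are covered because directed information is nondecreasing in $n$. Since $\rho_0\ge cL^{-d}$, the proposition follows. ∎

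### E. Proofs of Theorems 2 and 3

*Theorem 2(a).* For $d\ge3$, Hardy's inequality states that $\int\phi^2/|y|^2\le4(d-2)^{-2}\int|\nabla\phi|^2$. With $\phi=\sqrt p$, it gives $\int wp\le J(p)$. By (9),
$$\mathbb E|G_t|^2\le C\|g\|^2J_t\le2C\|g\|^2\Delta_t.$$
For small $\|g\|$, every summand on the right of (8) is nonnegative. Thus $F_{\rm stab}\ge\Lambda$, and Lemma 2 gives equality.

*Theorem 2(b).* By Proposition 1 with $L$ large, it suffices to find $\psi$ and $s^*$ with $\beta(g)>0$. Let $g$ vanish for $|x|\ge r$. Take Lebesgue measure on $\{|y|\le r\}$, and let $\pi_s$ be its image under $y\mapsto y+\gamma(y,s)$ minus the measure itself. By assumption, $\pi_s\ne0$ for some $s$.

Gaussian convolution is injective on finite signed measures, since the Fourier transform of a Gaussian has no zeros. Hence, for some $\psi$, the function $s\mapsto\int\bar\psi\,d\pi_s$ is not identically zero. This function is continuous and compactly supported. By (14), $\beta(g)$ is its Gaussian convolution evaluated at $s^*$, so $\beta(g)\ne0$ for some $s^*$. Replace $\psi$ by $-\psi$ if necessary.

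*Theorem 2(c).* Let $\Psi(y)=y+\gamma(y)$. If $Y$ has a density and $q$ is the density of $\Psi(Y)$, then $q\circ\Psi$ is also a probability density. Hence $h(Y)\le-\mathbb E\ln q(\Psi(Y))=h(\Psi(Y))$. Adding independent noise does not reduce entropy, so
$$h(Y_{t+1}\mid\mathcal G_t)\ge h(Y_t\mid\mathcal G_t)+\Lambda.$$
Summing as in Lemma 4 gives $F_{\rm stab}\ge\Lambda$, and Lemma 2 gives equality. ∎

*Theorem 3.* Theorem 1 gives $R_{\rm stab}=\Lambda$, and Theorem 2(a) settles $d\ge3$. Let $d\le2$.

We first bound the gap from below. Put $\gamma_0=A_u^{-1}g_{0,u}$. Taylor expansion and integration by parts in (14) give
$$\beta(\varepsilon g_0)=-\varepsilon\,\mathbb E\int\bar\psi(y)\operatorname{div}_y\gamma_0(y,S^\circ)\,dy+O(\varepsilon^2).$$
By injectivity of Gaussian convolution, we can choose $\psi$ and $s^*$ so that the coefficient of $\varepsilon$ is positive. Proposition 1 then applies to all small $\varepsilon$ with the same constants. Taking $L=C\varepsilon^{-2}$ for $d=1$ gives $\Lambda-F_{\rm stab}\ge c\varepsilon^4$. Taking $\ln L=C\varepsilon^{-2}$ for $d=2$ gives $\Lambda-F_{\rm stab}\ge e^{-C/\varepsilon^2}$.

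We now bound the gap from above. By (9), each summand on the right of (8) is at least
$$\tfrac14J_t-C\varepsilon^2\,\mathbb P(|\widetilde Y_t|\le r'). \tag{23}$$
For $d=1$, we have $\sup p\le\frac12\int|p'|\le\frac12\sqrt{J(p)}$. Thus (23) is at least $\frac14J_t-C\varepsilon^2\sqrt{J_t}\ge-C\varepsilon^4$.

For $d=2$, let $\phi=\sqrt p$ and $L\ge\max(2,r')$. For a unit vector $\omega$ and radii $0<u\le r'$ and $L\le u'\le2L$, Cauchy–Schwarz along the ray gives
$$\phi(u\omega)^2\le2\phi(u'\omega)^2+2\ln(2L/u)\int_0^\infty|\nabla\phi(v\omega)|^2\,v\,dv.$$
Average over $u'$ with weight proportional to $u'$, and integrate against $u\,du\,d\omega$. This yields
$$\int_{|y|\le r'}p\le C\big(L^{-2}+J(p)\ln L\big).$$
With $\ln L=c\varepsilon^{-2}$ and $c$ small, (23) is at least $-C\varepsilon^2L^{-2}$. Hence $\Lambda-F_{\rm stab}\le e^{-c/\varepsilon^2}$ for small $\varepsilon$. ∎

### F. Proof of Theorem 4

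Here $\Lambda=\ln|a|$, and the constants $c,C$ do not depend on $K$. Running independent policies on the copies shows that the joint directed-information threshold is at most $KF_{\rm stab}$. By (3) and Theorem 3,
$$R^{(K)}_{\rm stab}\le K\Lambda-cK\varepsilon^4+\ln(1+K\Lambda)+3.$$
This proves the second claim. Lemma 2 gives $R^{(K)}_{\rm stab}\le K\Lambda$ for every $K$, so it remains to prove the converse for $K\le c\varepsilon^{-4}$.

Fix a code of finite rate satisfying (2), and let $g_0$ vanish outside $[-r,r]$. For small $\varepsilon$, the map $f(x)=ax+\varepsilon g_0(x)$ is a diffeomorphism with $|f'|\ge1/\lambda$, for a fixed $\lambda<1$. Apply it coordinatewise to the joint state $Y_t\in\mathbb R^K$. Use the $\ell^1$ norm in $T$, so that $\kappa=\sqrt K$. Redefine
$$\Delta_t=I(N_t;Y_{t+1}\mid\mathcal G_t),\qquad\Gamma_t=\Delta_t+H(M_t\mid Y_t,\mathcal G_{t-1}),\qquad T_t=T(Y_t\mid\mathcal G_{t-1}).$$
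The bound on marginal densities from Section IV-C gives
$$P_t:=\sum_{i=1}^K\mathbb P(|Y_{t,i}|\le r)\le rT_t.$$

If $p^f$ is the image of a density $p$ under $f$, a change of variables gives
$$\int|\partial_ip^f|\le\lambda\int\Big(|\partial_ip|+p\,\Big|\frac{f''(y_i)}{f'(y_i)}\Big|\Big).$$
Lemma 1 with $V=f(Y_t)$ therefore yields $T_{t+1}\le\lambda(1+C\varepsilon)T_t+3\sqrt K\,\Gamma_t$. For small $\varepsilon$, summing gives
$$\sum_tP_t\le C\sqrt K\sum_t\Gamma_t+O(1). \tag{24}$$

The entropy balance is now the identity
$$h(Y_{t+1}\mid\mathcal G_t)=h(Y_t\mid\mathcal G_t)+\sum_i\mathbb E\ln|f'(Y_{t,i})|+\Delta_t.$$
We have $\ln|f'|\ge\Lambda+\varepsilon g_0'/a-C\varepsilon^21_{[-r,r]}$. For $t\ge2$, the conditional density of $Y_t$ given $\mathcal G_{t-1}$ has expected Fisher information at most $2\Delta_{t-1}$, by (6). Integration by parts and Cauchy–Schwarz give $|\sum_i\mathbb Eg_0'(Y_{t,i})|\le C\sqrt{P_t\Delta_{t-1}}$. Hence
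$$\sum_i\mathbb E\ln|f'(Y_{t,i})|\ge K\Lambda-\tfrac12\Delta_{t-1}-C\varepsilon^2P_t.$$
Summing as in Lemma 4 and using (24), we obtain
$$\sum_tH(M_t\mid\mathcal G_{t-1})\ge nK\Lambda+\big(\tfrac12-C\varepsilon^2\sqrt K\big)\sum_t\Gamma_t-O(\ln n).$$
The middle term is nonnegative when $K\le c\varepsilon^{-4}$. ∎

## V. Conclusion

For the plants (1), the data-rate theorem survives every sufficiently weak localized nonlinearity. Its directed-information counterpart has this robustness exactly when there are at least three unstable modes. Thus $F_{\rm stab}$ need not be the operational threshold, even for smooth plants arbitrarily close to a linear Gaussian one.

We have not determined $R_{\rm stab}$ for strong nonlinearities, or treated eigenvalues on the unit circle. It also remains open whether the logarithmic factor in Theorem 4 can be removed.
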